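# Two Inseparable Constraints Force Polynomial Communication in Parallel Variable Distribution for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound is established for all parallel variable distribution (PVD) methods on nonconvex problems with inseparable constraints. Two processors each hold a private objective with Lipschitz gradient on a disk, and their variables are linked by two linear equations. Finding an $\varepsilon$-KKT point is shown to require $\Omega(\varepsilon^{-c})$ communicated bits in the worst case, for a small absolute constant $c>0$, even with randomization and unlimited local computation. Two processors linked by one equation need only $O(\log^2(1/\varepsilon))$ bits, so the number of constraints is the least possible. The proof also gives a polynomial communication lower bound for local search on the two-dimensional grid, where the earlier bounds required a third dimension.

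## 1. Introduction

The subject of this paper is the nonlinear program

$$
\min\ \sum_{l=1}^p f_l(x_l)\quad\text{s.t.}\quad c_l(x_l)\le 0\ \ (l=1,\dots,p),\qquad \sum_{l=1}^p A_lx_l=b, \tag{1}
$$

whose last system consists of $m$ inseparable constraints. We take $p=2$, $c_l(x_l)=\|x_l\|^2-1$ and $\|A_l\|\le1$, and assume that (1) is feasible. Each $f_l$ is *normalized*: on the ball of radius 2, its absolute value, the norm of its gradient and the Lipschitz constant of its gradient are at most 1.

A point with $c_l(x_l)\le0$ is an *$\varepsilon$-KKT point* if there are $\lambda\in R^m$ and $\mu_l\ge0$ such that

$$
\|\nabla f_l(x_l)+A_l^T\lambda+2\mu_lx_l\|\le\varepsilon,\qquad \Big\|\sum_lA_lx_l-b\Big\|\le\varepsilon,\qquad \mu_l=0\ \text{ if } c_l(x_l)<-\varepsilon. \tag{2}
$$

Only processor $l$ knows $f_l$; the other data are public. A *method* is any protocol in which the processors exchange bits, with shared randomness and no limit on computation. On every input, it must leave each processor with its block of a solution with probability at least $2/3$. Its *cost* is the worst-case number of bits exchanged. This covers PVD, SQP and multiplier methods with finite-precision messages, whatever their subproblems or line searches.

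Ferris and Mangasarian [1] introduced PVD in 1994, and Solodov [2] treated general convex constraints. In 2002, Sagastizábal and Solodov [3] gave one variant for nonconvex block-separable constraints and another for convex inseparable ones. In 2013, Han, Feng, He and Guo [4] made the subproblems of the first variant always consistent and replaced its penalty function by a nonmonotone rule. They left two matters for later work: the rate of convergence, and inseparable constraints. We ask what rate is possible at all when there are very few such constraints.

For two convex functions of a fixed number of shared variables, Tsitsiklis and Luo [5] showed that polylogarithmically many bits in $1/\varepsilon$ suffice. For nonconvex functions, Vavasis [6] proved that a stationary point in the plane can require $\Omega(\varepsilon^{-1/2})$ deterministic oracle calls; see [7, 8] for essentially matching algorithms. Oracle bounds do not apply here, because each processor knows its whole function and can solve its subproblems globally.

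The closest work is that of Babichenko, Dobzinski and Nisan [9]. They proved that a local optimum of a sum of two private functions requires polynomial communication on several graphs, including the $N\times N\times2$ grid. Their results do not cover the planar grid. Related bounds are known for mixed equilibria of potential games [10] and for cake cutting among four parties [11].

In this paper, we prove that (1) has cost $\Omega(\varepsilon^{-c})$ already when $x_1,x_2\in R^2$ and the coupling is $x_1=x_2$ (Theorem 10). The planar grid follows (Corollary 12). For $m=1$, bisection has cost $O(\log^2(1/\varepsilon))$ (Proposition 14).

Two features make this case difficult. Valleys in the plane cannot pass over one another, and every saddle or maximum counts as a solution. Our objective has $n$ valleys that run outward and are rotated together at random radii. Only one descends, and its end is the only place where the gradient is small. Noise is added on the valley walls, where it creates no stationary point, and the objective is split into two random summands. A short protocol then notices neither the removal of one rotation nor the addition of a second descending valley. After both changes, the two ends are indistinguishable.

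Hidden valleys go back to [6]. Approximating acceptance probabilities by polynomials follows Razborov [12] and Sherstov [13], and the use of Markov's inequality follows Nisan and Szegedy [14]. The final symmetry argument is in the spirit of critical block sensitivity [15, 16]. The new ingredient is a planar construction to which these tools apply.

Section 2 constructs the problems, and Section 3 proves the lower bound. Section 4 gives consequences and treats one constraint. Section 5 concludes.

## 2. A Random Family of Two-Block Problems

Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,1/4]$, $S=1$ on $[3/4,\infty)$ and $S(t)+S(1-t)=1$. Put $\beta(t)=1-S(|t|)$. Then $\beta=1$ on $[-1/4,1/4]$, $\beta=0$ outside $(-3/4,3/4)$, and the integer translates of $\beta$ sum to 1.

Let $n$ be a large even integer. We use polar coordinates $(r,\phi)$, $|\phi|\le\pi$, and write $y=n\phi/(2\pi)$, taken modulo $n$. The parameters $\delta,B,\sigma,K,\eta$ are fixed in Remark 2, and $R=(n+1)K$. All constants implied by $O(\cdot)$ are absolute.

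*Construction A.*

*Step 1. Configuration.* For each integer $0\le k\le R+3$, a configuration specifies a *shift* $v_k\in\{0,\dots,n-1\}$, *offsets* $o_{k,i}\in\{0,\delta\}$ for $i$ modulo $2n$, and *marks* $a_{k,i}\in\{0,1\}$ for $i$ modulo $n$. For $k<K$, all of these are zero except $a_{k,0}=1$. Define

$$
\gamma(r)=\sum_kv_kS(r-k),\qquad \zeta=y-\gamma(r),\qquad
\theta=\zeta+\sum_k\sum_{i\in\mathbb Z}o_{k,i+2\gamma(k)}\,\beta(r-k)\beta(2\zeta-i). \tag{3}
$$

Note that $\gamma(k)$ is an integer and $0\le\theta-\zeta\le\delta$. For an integer $h$ modulo $n$, *lane $h$* is the set $|\theta-h|\le1/2$. On this lane put

$$
s_h(r)=\sum_ka_{k,h+\gamma(k)}\beta(r-k),\qquad U=\sin^2\pi\theta,\qquad V=\frac rR\big(1-2s_h(r)\cos^2\pi\theta\big). \tag{4}
$$

*Step 2. Landscape.* With $L(r)=1+(n-1)S(r-1)$, let

$$
G=\begin{cases}-\dfrac{\eta r}{R}\cos\big(\min\{L(r)|\phi|,\pi\}\big),& r\le2,\\[2mm] S(r-2)\,U+\eta V,&2\le r\le R+2.\end{cases} \tag{5}
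$$

The two formulas agree near $r=2$, and $G$ is linear near the origin. Since $\cos^2\pi\theta$ vanishes to second order on lane boundaries, $V$ (for $r\ge2$) and $G$ have Lipschitz gradients.

*Step 3. Dictionary.* A *cell* is a function $\chi=\beta(Bnr-j)\beta(By-j')$, periodic in $y$, where $j,j'$ are integers. Its *center* is $(j/(Bn),j'/B)$, and we require $4\le j/(Bn)\le R+1$. For each cell, form one list of the distinct functions $\chi U$ and another of the distinct functions $\chi V$, over all configurations. Let $\psi_1,\dots,\psi_D$ be the concatenation of all these lists. Put

$$
F_0=G\sum_{j<4Bn}\beta(Bnr-j)+n^2(r-R)_+^2,\qquad F_w=F_0+\sum_{i=1}^Dw_i\psi_i\quad(w\in R^D). \tag{6}
$$

These functions are defined on the whole plane. Neither $F_0$ nor the dictionary depends on the configuration.

*Step 4. Coefficients and noise.* Given a configuration, assign in each cell the coefficient 1 to its function $\chi U$, the coefficient $\eta$ to its function $\chi V$, and 0 to the rest. At this stage $F_w=G+n^2(r-R)_+^2$ for $r\le R+1$.

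Call a cell, and each of its coordinates, *clear* if $\operatorname{dist}(\theta,\frac12\mathbb Z)\ge\delta/4$ at its center. Add an independent uniform variable on $[-\sigma,\sigma]$ to every clear coordinate. The result is the random vector $w$ of the configuration.

*Remark 1.* The construction is local. On the ring $k\le r\le k+1$ we have $\zeta+\gamma(k)=y-v_kS(r-k)$. Hence $\theta\bmod1$, $U$ and $V$ depend there only on $v_k$ and on the offsets and marks of circles $k$ and $k+1$. For $|r-k|\le1/4$, they depend only on the offsets and marks of circle $k$.

*Remark 2.* The parameters are chosen in the following order. The absolute constant $\delta\le1/20$ is so small that $1/2\le\partial_y\theta\le3/2$. Since $\partial_r\theta$ and $\partial_r\zeta$ are $O(n)$, a large absolute integer $B$ makes $\theta$ and $\zeta$ vary by at most $\delta/8$ on the support of each cell.

By Remark 1, a cell involves at most one shift and, given that shift, $O(1)$ offsets and marks. So each list has $O(n)$ members, all satisfying $\partial_y\psi_i=O(1)$ and $\partial_r\psi_i=O(n)$. The cells centered in a ring $k\le r<k+1$ therefore have at most $Q=O(n^3)$ coordinates, where $Q$ *does not depend on $K$*.

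Take $\sigma=c_0/n$, with $c_0$ an absolute constant so small that the noise changes $\partial_yF_w$ by at most $\delta/4$ everywhere. Finally, set

$$
K=2+\lceil64n^2Q/\sigma^2\rceil,\qquad \eta=\frac{\sigma}{8n\sqrt D},\qquad M=200D. \tag{7}
$$

Thus $K,R,D,M$ and $1/\eta$ are $n^{O(1)}$, and $\|w\|_\infty\le2$.

*Construction B.* Let $u\in\{1,\dots,n-1\}^n$, and write $e(u)=u_1+\dots+u_n\bmod n$.

*Step 1. Intact configuration $I(u)$.* Choose all offsets with $k\ge K$ independently and uniformly. For $j=1,\dots,n$, choose $\alpha_j$ independently and uniformly from $\{jK+1,\dots,(j+1)K-2\}$. Set $v_{\alpha_j}=u_j$, with all other shifts zero. On circle $k$, mark only the position $\sum_{j:\alpha_j<k}u_j$. Then $s_0\equiv1$ and $s_h\equiv0$ for $h\ne0$.

*Step 2. Broken configuration $I(u,j)$.* In $I(u)$, replace $v_{\alpha_j}$ by 0, keeping all offsets and marks.

*Step 3. Forked configuration $I(u,j,t)$.* Let $t\in\{1,\dots,n-1\}\setminus\{u_j\}$. In $I(u,j)$, add on each circle $k>\alpha_j$ a second mark, displaced by $t-u_j$ from the first. Beyond the break, the marked lanes are $u_j$ and $t$.

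*Step 4. Splitting.* Let $w$ be the vector of any of these configurations. Processor 1 receives an independent uniform $\rho\in[0,M)^D$, and processor 2 receives $\rho'=(\rho-w)\bmod M$. Their functions are

$$
\tilde f_1=F_0+\sum_i\rho_i\psi_i,\qquad \tilde f_2=-\sum_i\rho_i'\psi_i. \tag{8}
$$

With probability at least $1-2D/M=0.99$, we have $\rho-\rho'=w$ and hence $\tilde f_1+\tilde f_2=F_w$.

## 3. The Lower Bound

We first locate the nearly stationary points of an intact problem.

**Lemma 3.** *There is an absolute constant $c_1$ such that, for large $n$ and every outcome $w$ of $I(u)$, the following hold.*

(B1) *$\partial_rF_w\ge1$ for $r\ge R+1/2$.*

(B2) *Every point with $\|\nabla F_w\|\le n^{-c_1}$ satisfies $R<r<R+1/2$ and $|y-e(u)|<1/4$ modulo $n$.*

*Proof.* Each point meets $O(1)$ cells, and the absolute values of the coefficients of a cell sum to $O(1)$. So $\partial_rF_w\ge n^2-O(n)$ for $r\ge R+1/2$, which gives (B1).

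Now take a point with $\|\nabla F_w\|\le n^{-c_1}$, so that $r<R+1/2$. Call a quantity *negligible* if its absolute value is at most $n^{O(1)-c_1}$, with the $O(1)$ independent of $c_1$. For $c_1$ large, the finitely many negligible quantities below are much smaller than $\eta/R$. Both $\partial_rF_w$ and $\partial_yF_w$ are negligible.

*Case I: $r\le2$.* For $r\le1$ the gradient has norm $\eta/R$, which is impossible. For $1\le r\le2$, put $\omega=\min\{L|\phi|,\pi\}$. Then

$$
|\partial_\phi G|=\frac{\eta r}RL\sin\omega,\qquad \partial_rG=\frac\eta R\big(-\cos\omega+rL'|\phi|\sin\omega\big).
$$

So $\sin\omega$ is negligible and $|\partial_rG|\ge\eta/(2R)$, a contradiction.

*Case II: $2\le r\le3$.* Here $\theta=y$. Outside lane 0, $\partial_rG=S'(r-2)U+\eta/R\ge\eta/R$. In lane 0,

$$
\partial_yG=\Big(S(r-2)+\frac{2\eta r}R\Big)\pi\sin2\pi y,\qquad \partial_rG=S'(r-2)U+\frac\eta R(2U-1).
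$$

The first equation makes $U$ or $1-U$ negligible. In either case $|\partial_rG|\ge\eta/(2R)$, again a contradiction.

*Case III: $3\le r<R+1/2$.* Let $s=1$ in lane 0 and $s=0$ elsewhere. Then

$$
\partial_yG=\Big(1+\frac{2\eta rs}R\Big)\pi\sin(2\pi\theta)\,\partial_y\theta. \tag{9}
$$

On the support of a clear cell, $\operatorname{dist}(\theta,\frac12\mathbb Z)\ge\delta/8$. There $|\partial_yG|\ge\delta/2$, and so $|\partial_yF_w|\ge\delta/4$. Our point therefore lies in no such support, and the noise vanishes near it. By (9), $\sin2\pi\theta$ is negligible. Since $\partial_r\theta=O(n)$, the quantity

$$
\frac\eta R\big(1-2s\cos^2\pi\theta\big)+2n^2(r-R)_+
$$

differs negligibly from $\partial_rF_w$ and is negligible too. As $\cos^2\pi\theta$ is negligibly close to 0 or 1, this forces $s=1$, $\theta$ negligibly close to 0 modulo $n$, and $r>R$. For such $r$ we have $\gamma(r)\equiv e(u)\pmod n$, and (B2) follows from $|\theta-\zeta|\le\delta$. □

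**Lemma 4.** *Fix the shifts, and consider a cell whose center has radius $r\ge K$. Let $k$ be an integer nearest to $r$, and let $i$ be an integer nearest to $2\zeta$ at the center. Given all other offsets, the cell is clear for at least one of the two values of $o_{k,i+2\gamma(k)}$.*

*Proof.* If $|\zeta-i/2|\ge1/8$, the cell is always clear, because $1/8-\delta\ge\delta/4$. Otherwise $\beta(2\zeta-i)=1$, and $i/2$ is the point of $\frac12\mathbb Z$ nearest to $\theta$. Switching the offset moves $\theta$ by $\delta\beta(r-k)\ge\delta/2$. The two values cannot both be at distance less than $\delta/4$ from $i/2$. □

Now fix a measurable randomized protocol of cost $C\ge1$ on the inputs $(\rho,\rho')$, and an event determined by its transcript and shared randomness. Let $g(w)$ be the probability of this event for a given $w$.

**Lemma 5.** *We have $g(w)=\sum_\xi\hat g(\xi)e^{\mathrm i\xi^Tw}$, where $\xi$ ranges over $(2\pi/M)\mathbb Z^D$ and $\sum_\xi|\hat g(\xi)|\le2^C$.*

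*Proof.* For fixed random bits, the event is a disjoint union of at most $2^C$ rectangles $X\times Y$. Each contributes $E_\rho[1_X(\rho)1_Y(\rho-w)]$, a correlation on the torus $(R/M\mathbb Z)^D$. By Parseval and Cauchy–Schwarz, this equals its Fourier series everywhere, and its coefficients have absolute sum at most $\|1_X\|_2\|1_Y\|_2\le1$. Sum over the rectangles and average over the random bits. □

The next lemma concerns random vectors $w^z=(w_0,w_1^{z_1},\dots,w_q^{z_q})$, indexed by $z\in\{0,1\}^q$, whose coordinates are divided into fixed groups.

*Assumptions*

(A1) The groups are independent, and the law of group $t\ge1$ depends only on $z_t$. The law of $w_0$ does not depend on $z$.

(A2) Conditionally on some auxiliary variables, $w_t^{z_t}$ is a fixed vector plus independent uniform noise on $[-\sigma,\sigma]$ in a set of clear coordinates. There is a fixed set $J_t$ of coordinates of group $t$, each of which is clear with probability at least $1/2$ for both values of $z_t$.

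(A3) There is a coupling of $w_t^0$ and $w_t^1$ such that $E|\xi^T(w_t^1-w_t^0)|\le\sigma\|\xi_{J_t}\|/(4q)$ for all $\xi$.

**Lemma 6.** *Suppose (A1)–(A3) hold. Let $g_0=Eg(w^0)$, and let $g_t=Eg(w^z)$ with $z$ the $t$th unit vector. Then*

$$
\Big|g_0-\frac1q\sum_{t=1}^qg_t\Big|\le\frac1{100}+O\Big(\frac{C^2}q\Big). \tag{10}
$$

*Proof.* Fix $\xi$. Let $\varphi_0$ and $\varphi_t^0,\varphi_t^1$ be the characteristic functions of the groups at the corresponding parts of $\xi$. Call $t\ge1$ *heavy* if $\sigma\|\xi_{J_t}\|>1$, and *light* otherwise. For light $t$, (A3) gives $|\varphi_t^1-\varphi_t^0|\le1/(4q)$.

For heavy $t$, the fraction of $\|\xi_{J_t}\|^2$ carried by clear coordinates has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. The inequality $|\sin x/x|\le(1+x^2/3)^{-1/2}$ bounds the conditional characteristic function on this event by $(1+1/12)^{-1/2}$. Hence

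$$
|\varphi_t^0|,\ |\varphi_t^1|\le\kappa:=\tfrac23+\tfrac13\sqrt{12/13}<1.
$$

Let the $z_t$ be independent Bernoulli variables with mean $\tau\in[0,1]$. By Lemma 5 and (A1),

$$
H(\tau):=Eg(w^z)=\sum_\xi\hat g(\xi)\,\varphi_0\prod_{t=1}^q\big(\varphi_t^0+\tau(\varphi_t^1-\varphi_t^0)\big). \tag{11}
$$

This polynomial takes values in $[0,1]$, and $H'(0)=\sum_t(g_t-g_0)$. Choose an integer $d=O(C)$ with $2^C\kappa^d\le1/200$, and modify each product in (11) as follows.

If it has more than $d$ heavy factors, delete it. Its modulus is at most $\kappa^d$ on $[0,1]$, and its derivative at 0 has modulus at most $2q\kappa^d$.

Otherwise, keep the heavy factors and truncate the product of the light factors at degree $d$. The coefficient of $\tau^j$ in the latter product has modulus at most $\binom qj(4q)^{-j}\le4^{-j}$. So the error is at most $4^{-d}\le\kappa^d$, and the derivative at 0 is unchanged.

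Taking real parts gives a polynomial $P$ of degree at most $2d$, with $|P-H|\le1/200$ on $[0,1]$ and $|P'(0)-H'(0)|\le q/100$. Markov's inequality for polynomials on $[0,1]$ gives $|P'(0)|\le2(2d)^2\max|P|\le16d^2$. Division by $q$ proves (10). □

Write $g[I]$ for the mean of $g(w)$ under the random configuration $I$.

**Lemma 7.** *For every $u$, the average of $g[I(u,j)]$ over $j$ is at least $g[I(u)]-1/100-O(C^2/n)$.*

*Proof.* Condition on the offsets of the circles $K,2K,\dots,R$ and of those beyond $R$. Take $q=n$. Group $j$ consists of the coordinates of the cells centered in $jK\le r<(j+1)K$, and the remaining coordinates form $w_0$. Let $z_j=1$ mean that $v_{\alpha_j}$ is replaced by 0.

The marks on the conditioned circles depend only on $u$. By Remark 1, group $j$ thus depends only on $z_j$, $\alpha_j$, the offsets with $jK<k<(j+1)K$, and its own noise. This is (A1).

Let $J_j$ consist of the coordinates of the cells centered in $jK+1\le r<(j+1)K-1$. For these cells the offset in Lemma 4 has not been conditioned on, so (A2) holds.

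Couple $w_j^0$ and $w_j^1$ by using the same $\alpha_j$, offsets and noise variables. By Remark 1, they differ only in the cells centered in $\alpha_j\le r<\alpha_j+1$. These have at most $Q$ coordinates, each of which changes by at most 2. The $K-2$ equally likely rings partition $J_j$. By Cauchy–Schwarz and (7),

$$
E|\xi^T(w_j^1-w_j^0)|\le2\sqrt{\frac Q{K-2}}\,\|\xi_{J_j}\|\le\frac\sigma{4n}\|\xi_{J_j}\|.
$$

This is (A3), and Lemma 6 applies. □

**Lemma 8.** *For every $u$ and $j$, the average of $g[I(u,j,t)]$ over $t\notin\{0,u_j\}$ is at least $g[I(u,j)]-1/100-O(C^2/n)$.*

*Proof.* Treat even and odd $t$ separately. Either class has $q$ members, with $n/2-2\le q\le n$, and its members are at cyclic distance at least 2 from one another.

Condition on $\alpha_1,\dots,\alpha_n$, which fixes $\gamma$ and $\zeta$. Say that $t$ *owns* the offsets $o_{k,i+2\gamma(k)}$ with $k\ge K$ and $i\in\{2t-1,2t,2t+1\}$. Distinct members own disjoint sets. Condition also on all offsets owned by no member of the class.

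Group $t$ consists of the coordinates of the cells whose centers satisfy $|\zeta-t|<1$ modulo $n$. These groups are disjoint, and the remaining coordinates form $w_0$. Let $z_t=1$ mean that lane $t$ is marked on all circles $k>\alpha_j$.

The offsets owned by $t$ affect $\theta$ only where $|\zeta-t|<7/8$. The new marks affect $V$ only where $|\zeta-t|\le1/2+\delta$ and $r>\alpha_j$. Since $\zeta$ varies by at most $\delta/8$ on a cell, both affect only group $t$. This proves (A1).

Let $J_t$ consist of the coordinates of the cells whose centers satisfy $|\zeta-t|\le0.6$ and $r\ge K$. For these cells the offset in Lemma 4 is owned by $t$, which gives (A2).

Finally, couple $w_t^0$ and $w_t^1$ by using the same offsets and noise. Marks affect neither $U$ nor clearness. So $w_t^1-w_t^0$ is supported on $J_t$ and has entries in $\{0,\pm\eta\}$. Its norm is at most $\eta\sqrt D=\sigma/(8n)$, which gives (A3). Apply Lemma 6 and average over the conditioning and the two classes. □

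For $f=f_1+f_2$ on the plane, call $x\in[-1,1]^2$ *$\varepsilon$-admissible* if

$$
\|\nabla f(x)\|\le\varepsilon,\qquad\text{or}\qquad \|x\|\ge\tfrac12\ \text{ and }\ x^T\nabla f(x)\le\varepsilon. \tag{12}
$$

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. Suppose that, for all normalized $f_1,f_2$ on the plane, a protocol gives processor 1 an $\varepsilon$-admissible point with probability at least $2/3$. Then its cost is $\Omega(\varepsilon^{-c})$.*

*Proof.* Each processor rounds its coefficients in (8) to multiples of $n^{-c_2}$. We take $c_2$ so large that the gradient of the sum changes by at most $n^{-c_1}/2$. Only finitely many inputs remain, so the protocol is measurable as a function of $(\rho,\rho')$.

The processors then use $f_l(x)=\tilde f_l(4Rx)/\Lambda$. By Remark 2, a public constant $\Lambda=n^{O(1)}$ makes these functions normalized. Suppose that

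$$
\varepsilon\le n^{-c_1}/(2\Lambda). \tag{13}
$$

After running the protocol, let processor 1 announce the integer modulo $n$ nearest to the $y$-coordinate of its point. Let $C$ be the cost including these $\lceil\log_2n\rceil$ bits, and let $g_e(w)$ be the probability that $e$ is announced.

Consider an intact configuration with $\rho-\rho'=w$ before rounding. By (B1) and (13), the second alternative in (12) is impossible. By (B2), the first leads to the announcement $e(u)$. Hence $g_{e(u)}[I(u)]\ge2/3-1/100$. Lemmas 7 and 8 now give

$$
\operatorname*{avg}_{u,j,t}\ g_{e(u)}[I(u,j,t)]\ \ge\ \frac23-\frac3{100}-O\Big(\frac{C^2}n\Big). \tag{14}
$$

Let $u'$ be $u$ with $u_j$ replaced by $t$. The map $(u,j,t)\mapsto(u',j,u_j)$ is an involution on the triples in (14). The configurations $I(u,j,t)$ and $I(u',j,u_j)$ have the same law: the $j$th shift is zero in both, and their marks coincide. But $e(u)\ne e(u')$, so

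$$
g_{e(u)}[I(u,j,t)]+g_{e(u')}[I(u',j,u_j)]\le1.
$$

The left side of (14) is therefore at most $1/2$, and $C=\Omega(\sqrt n)$. For every small $\varepsilon$, (13) holds with an even $n\ge\varepsilon^{-2c}$, where $c>0$ is absolute. Subtracting the $\lceil\log_2 n\rceil$ extra bits completes the proof. □

**Theorem 10.** *Consider (1) with $p=2$, $x_1,x_2\in R^2$ and the two inseparable constraints $x_1-x_2=0$. Every method that finds an $\varepsilon$-KKT point for all normalized $f_1,f_2$ has cost $\Omega(\varepsilon^{-c})$.*

*Proof.* Let $\varepsilon\le1/10$. Adding the two stationarity conditions in (2) and using $\|x_1-x_2\|\le\varepsilon$ gives

$$
\|\nabla f(x_1)+2\mu_1x_1+2\mu_2x_2\|\le3\varepsilon.
$$

If $\|x_1\|<1/2$, then $\mu_1=\mu_2=0$. Otherwise $x_1^Tx_2\ge0$, and taking the inner product with $x_1$ gives $x_1^T\nabla f(x_1)\le3\varepsilon$. In both cases $x_1$ is $3\varepsilon$-admissible, and Theorem 9 applies. □

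In particular, a method that exchanges polylogarithmically many bits per synchronization needs $\varepsilon^{-\Omega(1)}$ synchronizations in the worst case.

## 4. Consequences and Sharpness

The obstruction persists when all constraints are block-separable, as in [4], and a known quadratic term links the blocks.

**Corollary 11.** *For private normalized $h_1,h_2$ on the plane, finding an $\varepsilon$-KKT point of*

$$
\min\ h_1(x_1)+h_2(x_2)+\tfrac12\|x_1-x_2\|^2\quad\text{s.t.}\quad\|x_l\|^2\le1\ \ (l=1,2) \tag{15}
$$

*has cost $\Omega(\varepsilon^{-c/2})$. Here (2) is read with the partial gradients of this objective and without coupling equations.*

*Proof.* Put $\tau=\sqrt\varepsilon$ and $h_l=\tau f_l$. At an $\varepsilon$-KKT point let $\Delta=x_1-x_2$, so that $\|\tau\nabla f_1(x_1)+\Delta+2\mu_1x_1\|\le\varepsilon$.

If $\mu_1>0$, then $\|x_1\|^2\ge1-\varepsilon$. This gives $\mu_1=O(1)$ and $2x_1^T\Delta\ge\|x_1\|^2-\|x_2\|^2\ge-\varepsilon$. Whether or not $\mu_1=0$, the inner product with $\Delta$ yields $\|\Delta\|^2\le(\tau+\varepsilon)\|\Delta\|+O(\varepsilon)$. Hence $\|\Delta\|=O(\tau)$.

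After division by $\tau$, the point is an $O(\tau)$-KKT point of the problem in Theorem 10, with $\lambda=\Delta/\tau$. □

**Corollary 12.** *Two parties each hold an integer function of absolute value at most $N^2$ on the $N\times N$ grid. Finding a local minimum of the sum requires $\Omega(N^c)$ bits of randomized communication.*

*Proof.* Place the grid uniformly on $[-1,1]^2$, and let party $l$ round $N^2f_l$ to the nearest integers. At a local minimum $x$ of the sum, the derivative of $f$ toward each grid neighbor is at least $-O(1/N)$.

At an interior vertex this gives $\|\nabla f(x)\|=O(1/N)$. At a boundary vertex, $\|x\|\ge1$ and each nonzero coordinate can move in the direction of zero, so $x^T\nabla f(x)\le O(1/N)$. Thus $x$ is $O(1/N)$-admissible, and Theorem 9 applies. □

*Remark 13.* One nonconvex block is enough in Theorem 10. Replace $f_1,f_2$ by $f_1+\|x_1\|^2$ and $f_2-\|x_2\|^2$, and renormalize. The first function is then strongly convex. Shifting $\lambda$ by $2x_1$ shows that the KKT tolerance changes only by a constant factor.

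To see that two constraints cannot be replaced by one, we record an elementary bisection argument.

**Proposition 14.** *For $p=2$, $m=1$, blocks of any dimension and $\varepsilon\le1/2$, an $\varepsilon$-KKT point of (1) can be found deterministically at cost $O(\log^2(1/\varepsilon))$.*

*Proof.* Let $\nu=25/\varepsilon^2$. Let $x_l(t)$ be a minimizer of $f_l(x)+\frac\nu2(A_lx-t)^2$ on the unit ball, and put $\lambda_l(t)=\nu(A_lx_l(t)-t)$. Adding the optimality inequalities for two values of $t$ shows that $A_lx_l(t)$ is nondecreasing. Hence $\Phi(t)=\lambda_1(t)-\lambda_2(b-t)$ satisfies

$$
\Phi(t')\ge\Phi(t)-2\nu(t'-t)\qquad(t'>t).
$$

Since $|b|\le2$, we have $\Phi(-3)>0>\Phi(3)$. Bisection, with $\lambda_l$ transmitted to accuracy $\varepsilon/8$, finds $t<t'\le t+\varepsilon/(8\nu)$ with $\Phi(t)\ge-\varepsilon/4$ and $\Phi(t')\le\varepsilon/4$. It uses $O(\log(1/\varepsilon))$ messages of $O(\log(1/\varepsilon))$ bits. It follows that $|\Phi(t)|\le\varepsilon/2$.

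Put $t_1=t$, $t_2=b-t$, $x_l=x_l(t_l)$ and $\lambda_l=\lambda_l(t_l)$. Stationarity and complementarity in (2) hold with $\lambda=\lambda_1$.

For feasibility, let $\bar x$ be a feasible point. Some $l$ has $t_l\ge A_l\bar x_l$. If $\lambda_l>0$ for this $l$, a point $x$ on the segment from $\bar x_l$ to $x_l$ satisfies $A_lx=t_l$. Comparison with that point gives $\lambda_l^2/(2\nu)\le2$. Thus $\min_l\lambda_l\le2\sqrt\nu$, and symmetrically $\max_l\lambda_l\ge-2\sqrt\nu$. Therefore

$$
|A_1x_1+A_2x_2-b|=\frac{|\lambda_1+\lambda_2|}\nu\le\frac{4\sqrt\nu+\varepsilon}\nu\le\varepsilon.\qquad\square
$$

## 5. Conclusion

For two processors with smooth nonconvex objectives on balls, the communication needed for an $\varepsilon$-KKT point is polylogarithmic in $1/\varepsilon$ with one linear coupling equation and at least a power of $1/\varepsilon$ with two. No choice of secondary directions, subproblem solver, penalty function or nonmonotone rule removes this gap.

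The bound concerns the worst case. It does not exclude fast local convergence, or fast methods under convexity or other additional structure. The exponent obtained here is small and has not been optimized, and the best exponent remains open.
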